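# Sharp rate–radius limits for thrust vectoring attitude planners

Claude

*Autonomous unpublished manuscript*

## Abstract

A thrust vectoring UAV must keep its control force within an angle $\theta_M<90^\circ$ of a body axis, and an attitude planner enforces this by correcting the desired motion. This paper determines how large an initial attitude error such a planner can be guaranteed to remove without passing through a half turn. The desired attitude is assumed always feasible, the force direction may move arbitrarily fast, and the analysis is kinematic. For planners that project a bounded nominal law, with a correction at most $\kappa$ times the orthogonal one, the optimal radius is found for every $\kappa\ge1$, together with a planner attaining it. For the orthogonal projection used by Invernizzi and Lovera it equals $\pi\cos\theta_M$, and no gain, memory or preview can enlarge it. For arbitrary planners whose angular rate is at most a constant plus $\kappa$ times that of the force direction, the largest error ball that can be kept invariant is also found. In both classes the full radius $\pi$ is attainable exactly when $\kappa^2\ge(1+\sec\theta_M)/2$.

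## 1 Introduction

Unmanned Aerial Vehicles (UAVs) with tiltable propellers can orient their control force inside a cone fixed to the airframe. Position and attitude can therefore be assigned independently only in part, and position is usually given priority. Hua, Hamel and Samson [1] do so by saturating the evolution of the thrust direction. Franchi et al. [2] compute a feasible attitude by optimization. Invernizzi and Lovera [3] generate the reference attitude with a dynamic planner, in which a tracking law on $\mathrm{SO}(3)$ is passed through a projection operator. A robust cascade analysis of this architecture is given in [4].

With a scalar gain, the tracking law of [3] removes every error smaller than $180^\circ$ as long as the projection is inactive. No continuous static feedback can stabilize an attitude globally [5], so this radius is the natural target. The effect of the projection on the Lyapunov function is not examined in [3]. In adaptive control, projection is harmless because the admissible set is convex [6]. The admissible attitudes, however, form a moving solid torus that is not convex.

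Among related works, Santos et al. [7] treat a time-varying cone for the reduced attitude on $\mathbb S^2$, where there is no heading. Pointing constraints on the full attitude are handled by a reference governor in [8] and by a potential function in [9]. Safety filters based on quadratic programs [10] are known to create undesired equilibria [11]. To the best of our knowledge, no optimal region of convergence is known for a class of planners under a moving cone.

In this work the desired attitude is feasible at all times, and no bound is placed on the speed of the force direction. A radius is called guaranteed if all smaller errors converge to zero without reaching $180^\circ$. Two results are obtained.

1. For planners that project a bounded nominal law, possibly obliquely, the best guaranteed radius is computed as a function of the allowed obliqueness. For orthogonal projection it is $\pi\cos\theta_M$, that is, $90^\circ$ for the vehicle simulated in [3].
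2. For arbitrary planners subject only to a rate inequality, the largest invariant error ball is computed. This gives the exact angular rate needed to recover all $180^\circ$.

Three classical ideas are used. A body whose axis moves without spin accumulates a heading change given by a swept solid angle [12]. An axis dragged at a fixed distance follows a tractrix, as in the hatchet planimeter [13]. The boundary of the optimal region is built as a semipermeable surface in the sense of Isaacs [14].

Section 2 defines the two classes of planners and Section 3 derives the error kinematics. Sections 4 and 5 contain the two results, which are evaluated in Section 6. The longer proofs are collected in the Appendix.

## 2 Mathematical modelling

Throughout, $0<\theta_M<\pi/2$, $[x]_+=\max\{x,0\}$ and $\hat wy=w\times y$.

### 2.1 Kinematics

Let $R_d(t)$ be the desired attitude, $R_{dc}(t)$ the output of the planner, and $f_c^d(t)\ne0$ the inertial force requested by the position loop. In the desired frame, define
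$$
Q=R_d^TR_{dc},\qquad b=Qe_3,\qquad n=\frac{R_d^Tf_c^d}{\|f_c^d\|},\qquad \dot Q=\hat wQ .
$$
In terms of body angular velocities, $w=Q\omega_{dc}-\omega_d$.

Let $\theta$ be the angle between $b$ and $n$, and $\theta_d$ the angle between $e_3$ and $n$. The body force commanded in [3] is a positive multiple of $R_{dc}^Tf_c^d$, so the cone constraint reads
$$
\theta(t)\le\theta_M. \tag{1}
$$
For $\theta>0$, differentiating $\cos\theta=b^Tn$ gives
$$
\dot\theta=N^T(n\times\dot n-w),\qquad N=\frac{b\times n}{\sin\theta}. \tag{2}
$$
Thus $N$ is the inward unit normal of the constraint.

### 2.2 Planners

A *planner* is a rule that assigns, to a reference $(R_d,n)$ and an initial attitude satisfying (1), a locally Lipschitz motion $Q(t)$ satisfying (1). It may have memory, switch, or know the future of the reference. It need only be defined for the references and initial attitudes under consideration. Fix $\kappa\ge1$ and set
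$$
\beta=\arccos(1/\kappa).
$$

**Definition 1.** *Rate gain.* A planner has rate gain $\kappa$ if there is a constant $\bar w$ such that, for all references with constant $R_d$,
$$
\|w\|\le\bar w+\kappa\|\dot n\|\quad\text{almost everywhere.}
$$

**Definition 2.** *Projection type.* A planner is of projection type with factor $\kappa$ if there is a constant $\bar w$ such that, for all references with constant $R_d$, almost everywhere
$$
\begin{gathered}
w=w_0+\lambda u,\qquad \|w_0\|\le\bar w,\qquad N^Tu=1,\qquad\|u\|\le\kappa,\\
0\le\lambda\le[N^T(n\times\dot n-w_0)]_+ ,
\end{gathered}\tag{3}
$$
with $w=w_0$ when $\theta=0$.

Here $w_0$ is any bounded nominal law. The correction cancels part or all of the growth of $\theta$, and it makes an angle of at most $\beta$ with $N$. The case $\kappa=1$ is orthogonal projection. A planner of projection type with factor $\kappa$ has rate gain $\kappa$.

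**Remark 1.** Take the weight $\Gamma$ in [3] to be a multiple of the identity, as in the example given there. The projection operator then removes a fraction of the velocity of $b$ away from $n$, and leaves the spin about $b$ unchanged. That planner is therefore (3) with $u=N$ and
$$
\lambda=\varphi\,[N^T(n\times\dot n-w_0)]_+,\qquad
\varphi=\left[\frac{(1+\varepsilon)\sin^2\theta-\sin^2\theta_M}{\varepsilon\sin^2\theta_M}\right]_+ .
$$
For constant $R_d$ its nominal term is bounded. Hence it is of projection type with $\kappa=1$, for every gain $K_R^{dc}$ and every $\varepsilon$.

## 3 Feasible references and attitude errors

Let $\delta\in[0,\pi]$ and $a$ be the rotation angle and axis of $Q$. For $K_R^{dc}=kI$, the navigation function of [3] is $\Psi_{dc}=k(1-\cos\delta)$, so its sublevel sets are the balls $\{\delta<r\}$.

**Definition 3.** *Guaranteed radius.* A $C^1$ reference is *feasible* if $\theta_d(t)<\theta_M$ for all $t\ge0$. A planner *guarantees the radius* $r\le\pi$ if, for every feasible reference, $\delta(0)<r$ implies $\delta(t)<\pi$ for all $t$ and $\delta(t)\to0$.

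The error is split in the usual way into tilt and heading [15]. The tilt $\rho$ is the angle between $b$ and $e_3$, and it satisfies $\rho\le\theta+\theta_d\le2\theta_M<\pi$. If $(q_0,q_1,q_2,q_3)$ is a unit quaternion of $Q$ with $q_0\ge0$, the heading is $\psi=2\arg(q_0+iq_3)\in[-\pi,\pi]$. With
$$
s=\sin\tfrac\rho2,\quad c=\cos\tfrac\rho2,\quad S=\sin\tfrac\psi2,\quad C=\cos\tfrac\psi2,
$$
one has $q_0^2+q_3^2=c^2$ and $\cos(\delta/2)=cC$. In particular, $\delta=\pi$ exactly when $|\psi|=\pi$.

For $\rho>0$, introduce the orthonormal vectors
$$
E_\rho=\frac{e_3\times b}{\sin\rho},\qquad E_\psi=\frac{b+e_3}{2c}.
$$
When also $\theta>0$, define $\gamma\in(-\pi,\pi]$ by $N=-\cos\gamma\,E_\rho-\sin\gamma\,(E_\rho\times b)$. This is the signed angle at $b$ of the spherical triangle with vertices $e_3$, $b$, $n$.

**Proposition 1** (Error kinematics). *Wherever the quantities involved are defined,*
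$$
\dot\rho=E_\rho^Tw,\quad c\,\dot\psi=E_\psi^Tw,\quad\dot\delta=a^Tw,\quad \sin\tfrac\delta2\;a=sC\,E_\rho+S\,E_\psi, \tag{4}
$$
$$
N^TE_\rho=-\cos\gamma,\qquad N^TE_\psi=s\sin\gamma,\qquad N^Te_3=\sin\rho\sin\gamma, \tag{5}
$$
$$
\cos\theta_d=\cos\theta\cos\rho+\sin\theta\sin\rho\cos\gamma. \tag{6}
$$

*Proof.* The formula for $\dot\rho$ follows from $\dot b=w\times b$. The quaternion kinematics give
$$
2\dot q_0=-(w_1q_1+w_2q_2+w_3q_3),\qquad 2\dot q_3=q_0w_3+w_1q_2-w_2q_1 .
$$
The first equation is $\dot\delta=a^Tw$. Since $b+e_3=2(q_0q_2+q_1q_3,\ q_2q_3-q_0q_1,\ c^2)^T$, the two together give
$$
c^2\dot\psi=2(q_0\dot q_3-q_3\dot q_0)=\tfrac12(b+e_3)^Tw .
$$
Differentiating $\cos(\delta/2)=cC$ then yields $a$. Equations (5) and (6) follow from the definition of $\gamma$ and from $n=\cos\theta\,b+\sin\theta\,N\times b$. ∎

By (5), the orthogonal correction changes the heading even though it has no component along $b$. The next result bounds this effect. Let
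$$
\chi_0(\rho)=\arccos\frac{\cos\theta_M}{c}\in[0,\theta_M],\qquad \xi_\pm(\alpha)=\pm\cos\alpha\,E_\psi+\sin\alpha\,E_\rho .
$$
A configuration is called *extremal* if $\theta_d=\theta=\theta_M$ and $\gamma>0$.

**Proposition 2** (Bounds on the normal). *Let $\rho>0$ and $\theta_d\le\theta\le\theta_M$. Then*
$$
\cos\gamma\ge\frac{s}{c\tan\theta_M}, \tag{7}
$$
$$
N^T\xi_\pm(\alpha)\le\frac{s}{\sin\theta_M}\sin(\chi_0-\alpha),\qquad 0\le\alpha\le\pi/2, \tag{8}
$$
$$
N^Ta\le\tan\frac{\theta_M}2\,\tan\frac\delta4 . \tag{9}
$$
*In every extremal configuration, equality holds in (7), and it holds in (8) for $\xi_+$ and all real $\alpha$. For each $\delta\in(0,\pi]$, some extremal configuration with $\psi>0$ gives equality in (9).*

*Proof.* By (6), $\cos\gamma\ge\tan(\rho/2)/\tan\theta$, with equality if $\theta_d=\theta$. This gives (7), and hence
$$
\cos\gamma\ge\frac{s\cos\chi_0}{\sin\theta_M},\qquad |\sin\gamma|\le\frac{\sin\chi_0}{\sin\theta_M},
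$$
with equalities in the extremal case. Together with (5), these prove (8) and its equality case.

Put $h=\tan(\theta_M/2)$. By (4) and (5),
$$
\sin\tfrac\delta2\,N^Ta+h\cos\tfrac\delta2=S\,(s\sin\gamma)+C\,(hc-s\cos\gamma).
$$
By (7) and $2h/\tan\theta_M=1-h^2$, the vector $y=(s\sin\gamma,\ hc-s\cos\gamma)$ satisfies
$$
\|y\|^2=s^2+h^2c^2-2hsc\cos\gamma\le h^2 .
$$
The Cauchy–Schwarz inequality gives $\sin\frac\delta2\,N^Ta\le h(1-\cos\frac\delta2)$, which is (9).

For equality, take $s=2\sin(\theta_M/2)\sin(\delta/4)$, which lies in $(0,\sin\theta_M)$. Take $\gamma$ extremal and $(S,C)=y/h$. Then $S>0$ and $cC=1-s^2/(2\sin^2(\theta_M/2))=\cos(\delta/2)$, as required. ∎

## 4 Planners of projection type

For $0<\rho\le2\theta_M$ define
$$
\chi(\rho)=\chi_0(\rho)-\arcsin\min\Big\{1,\frac{\sin\beta\sin\theta_M}{\sin(\rho/2)}\Big\},\qquad
H(\rho)=\int_0^\rho\frac{\tan[\chi(x)]_+}{\cos(x/2)}\,dx .
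$$
The function $H$ will bound the heading lost while a tilt $\rho$ is removed. Let $r_*(\kappa)$ be the least value of $\delta$ on the set $\{|\psi|+H(\rho)\ge\pi,\ \rho\le2\theta_M\}$. Explicitly,
$$
r_*(\kappa)=2\arccos\max_{0\le\rho\le2\theta_M}\Big(\cos\frac\rho2\;\sin\frac{\min\{H(\rho),\pi\}}2\Big). \tag{10}
$$

The proposed planner has a gain $k>0$ and reads
$$
\begin{gathered}
w=w_0+\varphi\,[N^T(n\times\dot n-w_0)]_+\,u,\\
w_0=-k\sin\delta\;a,\qquad \varphi=\Big[\frac{2\theta-\theta_M-\theta_d}{\theta_M-\theta_d}\Big]_+ .
\end{gathered}\tag{11}
$$
Where $\varphi>0$, the direction of the correction is
$$
u=\frac{N-p_+\xi_+-p_-\xi_-}{1-p_+^2-p_-^2},\qquad \xi_\pm=\xi_\pm([\chi(\rho)]_+),\quad p_\pm=[N^T\xi_\pm]_+ . \tag{12}
$$
For $\kappa=1$, (8) shows that $u=N$.

**Proposition 3** (The radius $r_*$ is attained). *On feasible references, (11)–(12) is a planner of projection type with factor $\kappa$, and it guarantees the radius $r_*(\kappa)$. For each $r<r_*(\kappa)$ there are $M,\mu>0$, depending only on $\theta_M,\kappa,r$, such that $\delta(0)\le r$ implies*
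$$
\delta(t)\le Me^{-\mu kt}\delta(0).
$$

*Proof.* See Appendix A.1. ∎

The matching obstruction uses only the references
$$
R_d\equiv I,\qquad n(t)=\exp(\nu t\,\hat e_3)\,n_0,\qquad\nu>0. \tag{13}
$$
They correspond to uniform flight on the level circle $x_d=-g\,(n-\cos\theta_d\,e_3)/(\nu^2\cos\theta_d)$. For a vehicle of mass $m$ under gravity $g$, this flight requires the force $(mg/\cos\theta_d)\,n$.

**Proposition 4** (The radius $r_*$ cannot be exceeded). *Let $r_*(\kappa)<r\le\pi$. There are an attitude $Q_0$ with $\delta<r$ and constants $\theta_*<\theta_M$, $\Lambda>0$, depending only on $\theta_M,\kappa,r$, with the following property. Let $n_0$ be such that $\theta_d\in[\theta_*,\theta_M)$, $\theta(0)=\theta_M$ and $\gamma(0)>0$, and let $\nu\ge\Lambda\bar w$. Then, under (13), every motion from $Q_0$ that satisfies (1) and (3) reaches $\delta=\pi$ in finite time.*

*Proof.* See Appendix A.2. ∎

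Hence $r_*(\kappa)$ is the largest radius guaranteed by any planner of projection type with factor $\kappa$. The two ends of this curve have closed forms.

**Proposition 5** (Endpoints). *One has*
$$
r_*(1)=\pi\cos\theta_M,
$$
*and $r_*(\kappa)=\pi$ if and only if*
$$
\kappa\ge\kappa_*:=\sqrt{\frac{1+\sec\theta_M}{2}} .
$$
*For $\kappa<\kappa_*$, the set $\{\chi>0\}$ is a nonempty interval $(\rho_-,\rho_+)\subset(0,2\theta_M)$.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** By Remark 1, no tuning of $K_R^{dc}$ and $\varepsilon$ lets the planner of [3] avoid half turns from a ball larger than $\pi\cos\theta_M$. Conversely, suppose that $K_R^{dc}=kI$, that $R_d$ is constant, and that the feasible reference satisfies $\sin\theta_d\le\sin\theta_M/\sqrt{1+\varepsilon}$. Then its nominal law is that of (11), and its projection acts only when $\theta>\theta_d$. The argument of Appendix A.1 applies and gives convergence for $\delta(0)<\pi\cos\theta_M$. A larger radius therefore requires changing the projection.

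**Remark 3.** For the planner of [3] with $K_R^{dc}=kI$, the half turn can be made permanent. Appendix A.2 provides a time at which $\psi$, followed continuously, exceeds $\pi$. Replace $\nu t$ in (13) by a smooth function $\zeta(t)$, with $0\le\dot\zeta\le\nu$, that equals $\nu t$ until then and is constant from a slightly later time $T$. One still has $\psi(T)>\pi$.

Now use the phase $\eta\zeta(t)$ with $\eta\in[0,1]$. For $\eta=0$ one has $w_0^Tw\ge0$, so $\delta$ does not increase and $|\psi(T)|<\pi$. By continuous dependence, some $\eta$ gives $\psi(T)=\pi$. From then on $\dot n=w_0=0$, and the error remains $180^\circ$ under a smooth feasible reference.

## 5 Planners of arbitrary structure

A planner outside Definition 2 may overcorrect, or react to motions of the force that do not threaten the constraint. The next result shows that this freedom does not lower $\kappa_*$. It also determines which sublevel sets of $\Psi_{dc}$ can be made invariant.

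**Proposition 6** (Largest invariant ball). *Let $0<r\le\pi$ and $\kappa\ge1$. A planner with rate gain $\kappa$ that keeps $\{\delta<r\}$ invariant for all feasible references exists if and only if*
$$
\tan\frac{\theta_M}2\,\tan\frac r4\le\sqrt{1-\kappa^{-2}} . \tag{14}
$$
*When (14) holds, one such planner is (11) with*
$$
u=\frac{N-pa}{1-p^2},\qquad p=[N^Ta]_+ . \tag{15}
$$
*It satisfies $\tan(\delta(t)/2)\le e^{-kt}\tan(\delta(0)/2)$ whenever $\delta(0)<r$. In particular, some planner with rate gain $\kappa$ guarantees the radius $\pi$ if and only if $\kappa\ge\kappa_*$.*

*Proof.* See Appendix A.4. ∎

**Remark 4.** For $\kappa=1$, condition (14) fails for every $r>0$. Thus no planner with unit rate gain makes $\Psi_{dc}=k(1-\cos\delta)$ nonincreasing for all feasible references, on any neighbourhood of the desired attitude.

## 6 Numerical results

The vehicle considered in [3] has $\theta_M=60^\circ$, mass $1.9$ kg and maximum force $60$ N. The circles (13) need less than $2mg\approx37.3$ N, so they also respect the force limit. The table reports (10), evaluated by quadrature, and the largest $r$ allowed by (14), both rounded to the nearest degree.

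| $\kappa$ | $1$ | $1.01$ | $1.05$ | $1.10$ | $\kappa_*=\sqrt{3/2}$ |
|---|---|---|---|---|---|
| Optimal guaranteed radius, projection type | $90^\circ$ | $136^\circ$ | $160^\circ$ | $171^\circ$ | $180^\circ$ |
| Largest invariant ball, any planner | $0^\circ$ | $55^\circ$ | $111^\circ$ | $143^\circ$ | $180^\circ$ |

For $\kappa=1$, the critical initial attitude has a tilt of about $75.5^\circ$ and a heading error of about $53.1^\circ$. Allowing a correction $1\%$ larger than the orthogonal one recovers about half of the missing $90^\circ$, and $22.5\%$ recovers all of it.

## 7 Conclusions

When the force direction may move arbitrarily fast, orthogonal projection of a bounded law limits the guaranteed radius of an attitude planner to $\pi\cos\theta_M$, even though the desired attitude is always feasible. The optimal radius has been derived for every degree of obliqueness. The rate gain needed for the full radius has been shown to be $\kappa_*$ for planners of any structure.

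The results concern the kinematics of the planner. Torque limits, infeasible desired attitudes and references with a prescribed bound on $\|\dot n\|$ are not covered. For planners of arbitrary structure with $\kappa<\kappa_*$, the radius $r_*(\kappa)$ can be guaranteed and the radius $\pi$ cannot, but the exact optimum remains open.

## References

[1] M.-D. Hua, T. Hamel, C. Samson. Control of VTOL vehicles with thrust-direction tilting. arXiv:1308.0191, 2013.

[2] A. Franchi, R. Carli, D. Bicego, M. Ryll. Full-pose tracking control for aerial robotic systems with laterally-bounded input force. arXiv:1605.06645, 2016.

[3] D. Invernizzi, M. Lovera. Geometric tracking control of thrust vectoring UAVs. arXiv:1703.06443, 2017.

[4] D. Invernizzi, M. Lovera, L. Zaccarian. Dynamic attitude planning for trajectory tracking in underactuated VTOL UAVs. arXiv:1810.04494, 2018.

[5] S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39, 2000.

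[6] J.-B. Pomet, L. Praly. Adaptive nonlinear regulation: estimation from the Lyapunov equation. *IEEE Trans. Automatic Control* 37, 1992.

[7] P. Santos, J. Reis, P. Oliveira, C. Silvestre. Geometric reduced-attitude tracking under a time-varying conic constraint via smooth reference-shaping. arXiv:2607.00793, 2026.

[8] M. M. Nicotra, D. Liao-McPherson, L. Burlion, I. V. Kolmanovsky. Spacecraft attitude control with nonconvex constraints: an explicit reference governor approach. arXiv:1905.00387, 2019.

[9] S. Barman, S. R. Kumar, R. Gupta. Geometric fixed-time sliding mode control for constrained attitude tracking on SO(3). arXiv:2609.01211, 2026.

[10] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control* 62, 2017.

[11] M. F. Reis, A. P. Aguiar, P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Systems Letters* 5, 2021.

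[12] L. E. Goodman, A. R. Robinson. Effect of finite rotations on gyroscopic sensing devices. *J. Applied Mechanics* 25, 1958.

[13] R. Foote, M. Levi, S. Tabachnikov. Tractrices, bicycle tire tracks, hatchet planimeters, and a 100-year-old conjecture. *American Mathematical Monthly* 120, 2013.

[14] R. Isaacs. *Differential Games*. Wiley, 1965.

[15] P. Tsiotras, J. M. Longuski. A new parameterization of the attitude kinematics. *J. Astronautical Sciences* 43, 1995.

## A Appendix

Two facts are used repeatedly. First, let $\alpha(\rho)\in(-\pi/2,\pi/2)$ be continuous. By (4),
$$
\frac{d}{dt}\Big(\pm\psi+\int^\rho\frac{\tan\alpha(x)}{\cos(x/2)}\,dx\Big)=\frac{\xi_\pm(\alpha)^Tw}{c\cos\alpha}. \tag{A.1}
$$
Second, let $w$ make an angle of at most $\beta$ with $N$, let $\xi$ be a unit vector, and let $0\le\eta\le\pi/2-\beta$. The triangle inequality for angles gives
$$
N^T\xi\ge\sin(\beta+\eta)\quad\Longrightarrow\quad \xi^Tw\ge\|w\|\sin\eta. \tag{A.2}
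$$

### A.1 Proof of Proposition 3

#### A.1.1 Properties of the correction

On the support of $\varphi$ one has $\theta>\theta_d$. Hence $0<\theta-\theta_d\le\rho<2\theta_M$, and Proposition 2 applies.

Evaluate (8) at $\alpha=[\chi]_+$. Its right side equals $\sin\beta$ if $\chi>0$, and is at most $\sin\beta$ otherwise. Thus $p_\pm\le\sin\beta$. Moreover,
$$
\xi_++\xi_-=2\sin[\chi]_+\,E_\rho,\qquad N^TE_\rho<0, \tag{A.3}
$$
so at most one of $p_\pm$ is nonzero. With $p=p_++p_-$, it follows that
$$
N^Tu=1,\qquad\|u\|=(1-p^2)^{-1/2}\le\kappa,\qquad E_\rho^Tu<0 .
$$

Both inequalities $\xi_\pm^Tu\le0$ hold as well. This is immediate if $p=0$. If $p_+>0$, then $\xi_+^Tu=0$, and (A.3) with $E_\rho^Tu<0$ gives $\xi_-^Tu\le0$. The case $p_->0$ is symmetric.

The right side of (11) is continuous in $t$ and locally Lipschitz in $Q$ near the set (1). By (2), $\dot\theta\le0$ when $\theta\ge\theta_M$. Solutions therefore exist for all $t\ge0$ and satisfy (1), and (3) holds with $\bar w=k$.

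#### A.1.2 Exponential convergence

By (4), the nominal term contributes $-k\sin\psi$ to $\dot\psi$ and $-kC^2\sin\rho$ to $\dot\rho$. By (A.1), the correction increases neither $\rho$ nor $\pm\psi+H(\rho)$. Put $W=|\psi|+H(\rho)$. Since $H$ is nondecreasing,
$$
\dot W\le-k\sin|\psi|,\qquad\dot\rho\le-kC^2\sin\rho
$$
almost everywhere while $|\psi|<\pi$. These inequalities also hold on the set of times where $\rho=0$, since there $\varphi=0$ and $\dot\rho=0$ almost everywhere.

If $r<r_*$, then $W\le W_r<\pi$ on the compact set $\{\delta\le r,\ \rho\le2\theta_M\}$. Hence $|\psi(t)|\le W_r$ for all $t$, and $\delta(t)<\pi$.

Let $V=W+\rho$. One has $H'\le\tan\chi_0/c\le\tan\theta_M$ and $\max\{|\psi|,\rho\}\le\delta\le|\psi|+\rho$. Therefore
$$
\delta\le V\le(2+\tan\theta_M)\,\delta .
$$
Finally, since $|\psi|\le W_r<\pi$ and $\rho\le2\theta_M<\pi$,
$$
\dot V\le-k\big(\sin|\psi|+\cos^2(W_r/2)\sin\rho\big)\le-\mu kV
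$$
for some $\mu>0$ depending only on $\theta_M$ and $W_r$. ∎

### A.2 Proof of Proposition 4

#### A.2.1 Choice of the initial attitude

Since $r_*<\pi$, Proposition 5, whose proof is independent of this one, provides the interval $(\rho_-,\rho_+)$. A minimizer in the definition of $r_*$ has $|\psi|<\pi$, so $H(\rho)>0$ and $\rho>\rho_-$. It also has $\rho\le\rho_+$, because $H$ is constant beyond $\rho_+$.

Increase its heading slightly and then decrease its tilt slightly. This gives $Q_0$ with $\delta<r$ and coordinates $(\rho_0,\psi_0)$, $0<\psi_0<\pi$, and a number $\rho_1$, such that
$$
\rho_-<\rho_1<\rho_0<\rho_+,\qquad\psi_0+H(\rho_0)-H(\rho_1)>\pi. \tag{A.4}
$$
By (6), the vector $n_0$ exists for $\theta_d$ close to $\theta_M$.

From now on $\psi$ is followed continuously along each motion, which is possible because $\rho<\pi$. It will be shown that $\psi$ exceeds $\pi$, so that $\delta=\pi$ at an earlier time.

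#### A.2.2 The limit of fast circles

Suppose that no pair $(\theta_*,\Lambda)$ ensures this. Then there are motions $Q_j$ with $\psi_j\le\pi$ at all times, for which $\theta_{d,j}\to\theta_M$ and $\epsilon_j=\bar w_j/\nu_j\to0$.

Use the time $\tau=\nu_jt$, and let primes and angular velocities refer to it. For (13), $N^T(n\times n')=N^Te_3$. Equations (2) and (3) give, where $\theta_j>0$,
$$
\|w_j\|\le\kappa[N_j^Te_3]_++(1+\kappa)\epsilon_j,\qquad \theta_j'\ge\min\{0,\ N_j^Te_3-\epsilon_j\}. \tag{A.5}
$$
The motions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz motion $Q(\tau)$. This limit has $\theta_d=\theta_M$ and $\psi\le\pi$, and it starts from an extremal configuration.

Let $J=[0,\tau_1)$ be the maximal interval on which $\rho>\rho_1$, $\theta>0$ and $N^Te_3>0$. On each $[0,\tau]\subset J$, (A.5) shows that $\theta_j$ is nondecreasing for large $j$. Since $\theta_j(0)=\theta_M$, it follows that $\theta\equiv\theta_M$ on $J$. The configuration is therefore extremal throughout $J$.

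The integrated speed bound in (A.5) passes to the limit, and $\theta'=0$. Almost everywhere on $J$,
$$
N^Tw=N^Te_3=\sin\rho\sin\gamma,\qquad\|w\|\le\kappa\,N^Tw .
$$
Thus $w$ makes an angle of at most $\beta$ with $N$.

The angle between $N$ and $-E_\rho$ is $\gamma$. By equality in (7), $\gamma\to0$ as $\rho\to2\theta_M$. Since $\rho'<0$ whenever $\gamma<\pi/2-\beta$, there is $\rho_2<2\theta_M$ with $\rho\le\rho_2$ on $J$. Consequently $N^Te_3$, and hence $\|w\|$, is bounded below on $J$ by a positive constant. In particular, if $\tau_1$ is finite, then $\rho(\tau_1)=\rho_1$.

#### A.2.3 Crossing the half turn

First take $\alpha=\chi_0-\theta_M$ in (A.1), with the plus sign. Equality in (8) gives
$$
N^T\xi_+(\alpha)=s\ge\sin(\rho_1/2)>\sin\beta .
$$
The last inequality follows from $\chi(\rho_1)>0$ and $\chi_0\le\theta_M$. By (A.2), the function in (A.1) grows at a rate bounded away from zero. It is bounded above on $J$, because $\psi\le\pi$ and $\rho\in[\rho_1,\rho_2]$. Hence $\tau_1<\infty$.

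Now take $\alpha=\chi$. For $\rho\ge\rho_1$ the minimum in the definition of $\chi$ is attained by its second argument, so $N^T\xi_+(\chi)=\sin\beta$. By (A.2), the function in (A.1) is nondecreasing. Since $\chi>0$ on $[\rho_1,\rho_0]$, (A.4) gives
$$
\psi(\tau_1)\ge\psi_0+H(\rho_0)-H(\rho_1)>\pi .
$$
This contradicts $\psi\le\pi$. ∎

### A.3 Proof of Proposition 5

Put $\sigma=\sin\beta\sin\theta_M$ and $x=s^2$. The inequality $\chi>0$ is equivalent to $s\sin\chi_0>\sigma$, that is,
$$
x^2-(\sin^2\theta_M+\sigma^2)\,x+\sigma^2<0 .
$$
This quadratic is nonnegative at $x=0$ and at $x=\sin^2\theta_M$, and its vertex lies between these points. Its negative set is therefore an interval between them.

The interval is nonempty exactly when $\sin^2\theta_M+\sigma^2>2\sigma$. This is equivalent to $\sigma<1-\cos\theta_M$, hence to $\sin\beta<\tan(\theta_M/2)$, and hence to $\kappa<\kappa_*$. By (10), $r_*=\pi$ exactly when $H\equiv0$. This proves the last two claims.

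For $\kappa=1$ one has $\chi=\chi_0$, and differentiation verifies that
$$
\cos\theta_M\,H(\rho)=2\arcsin\frac{s}{\sin\theta_M}-2\cos\theta_M\arcsin\frac{s}{c\tan\theta_M}. \tag{A.6}
$$
Fix $\rho\in(0,2\theta_M]$. On $0\le\psi\le\pi$, the derivative
$$
\frac{\partial\delta}{\partial\psi}=\frac{cS}{\sqrt{s^2+c^2S^2}}
$$
is increasing. It equals $\cos\theta_M$ at $S=s/(c\tan\theta_M)$, where $\sin(\delta/2)=s/\sin\theta_M$. This point minimizes $\delta-\psi\cos\theta_M$, and the minimum is the right side of (A.6). Therefore
$$
\delta\ge\cos\theta_M\,\big(|\psi|+H(\rho)\big),
$$
which also holds for $\rho=0$. Equality holds along a curve on which $\delta$ takes every value in $(0,\pi]$. The least value of $\delta$ subject to $|\psi|+H(\rho)\ge\pi$ is thus $\pi\cos\theta_M$. ∎

### A.4 Proof of Proposition 6

#### A.4.1 Sufficiency

Where $\varphi>0$ and $\delta<r$, (9) and (14) give $p\le\sin\beta$. Hence (15) satisfies
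$$
N^Tu=1,\qquad\|u\|\le\kappa,\qquad a^Tu\le0 .
$$
Existence of solutions and the constraint (1) follow as in A.1.1, and $\|w\|\le(1+\kappa)k+\kappa\|\dot n\|$. By (4), $\dot\delta\le-k\sin\delta$. This gives invariance and the stated decay.

#### A.4.2 Necessity

Suppose that (14) fails. By Proposition 2, there is an extremal configuration with $\delta=r$, $\psi>0$ and $N^Ta>\sin\beta$. Decrease $\gamma$ slightly, keeping $Q$ and $\theta$ fixed. By (6), the resulting configuration $(Q_*,n_*)$ satisfies
$$
\theta=\theta_M,\qquad\theta_d<\theta_M,\qquad N_*^Ta_*>\sin\beta .
$$
Near $Q_*$, let $\tilde\delta=2\arccos(cC)$, with $\psi$ followed continuously. This function is smooth even if $r=\pi$, its gradient at $Q_*$ is $a_*$, and it equals $\delta$ wherever $\tilde\delta\le\pi$.

Choose a smooth curve $\bar n(\tau)$ with $\theta_d<\theta_M$ that equals $\exp(\tau\hat N_*)n_*$ for small $\tau$. Apply the feasible references $R_d\equiv I$, $n(t)=\bar n(jt)$, for $j=1,2,\dots$ Start from attitudes $Q_j(0)\to Q_*$ with the same axis $b$ and a slightly smaller heading. These satisfy (1) and $\delta<r$.

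Suppose that a planner with rate gain $\kappa$ keeps $\delta<r$ on all these motions. In the time $\tau=jt$, their speeds are at most $\kappa+\bar w/j$. A subsequence converges near $\tau=0$ to a $\kappa$-Lipschitz curve from $Q_*$, along which $\theta\le\theta_M$ and $\tilde\delta\le r$.

Let $\hat wQ_*$ be a limit of its difference quotients as $\tau\downarrow0$. Then $\|w\|\le\kappa$ and $a_*^Tw\le0$. Since $\bar n\times\bar n'=N_*$ at $\tau=0$, (2) gives $N_*^Tw\ge1$. Thus $w\neq0$ makes an angle of at most $\beta$ with $N_*$, and (A.2) gives $a_*^Tw>0$. This is a contradiction.

Finally, guaranteeing the radius $\pi$ requires invariance of $\{\delta<\pi\}$, and (14) with $r=\pi$ is the condition $\kappa\ge\kappa_*$. ∎
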